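# Tracking a Maneuvering Target from Propagation-Delayed Bearings: Three Non-Collinear Sensors Suffice Below Mach One

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the tracking of a planar target whose signal reaches stationary, synchronized bearing sensors at a known finite speed, as in an acoustic network. The target avoids the sensors and obeys a speed bound, but it has no motion model. We prove that any three non-collinear sensors determine the trajectory if the bound is below Mach one. If the bound is above Mach one, no finite network that records only arrival times and directions determines every trajectory. For subsonic targets, we find the least delay after which a position can be known, wherever the three nearest sensors have distinct bearings. We also find the minimax error under small bounded noise on an observable compact region, within a factor of 18. Finally, we give a continuous-time signum consensus algorithm for such regions. From exact bearings, it lets every node of a connected network recover the trajectory exactly, at a fixed lag, after a finite time.

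## I. Introduction

We consider a network of direction-of-arrival sensors that must track a target whose maneuvers cannot be modeled. George [1] showed that this can be done without a fusion center. Each bearing gives a linear equation for the target position, and signum-based dynamic average consensus [2] lets every node solve the resulting least-squares problem in finite time. No motion model is needed because all bearings taken at one instant point at the same position.

This property fails for acoustic sensors. A target moving at 100 m/s at a range of 1 km travels about 290 m before it is heard. Simultaneous bearings therefore point at different past positions, and the delays depend on the unknown trajectory. Estimators that compensate for these delays typically use a motion model [3], [4]. Locating an aircraft from the bearing histories of several acoustic sensors is also an old idea [5], [6]. To our knowledge, however, it has not been established when delayed bearings determine an arbitrarily maneuvering trajectory, how early they do so, or how accurately. The ambiguities involved differ from the usual multi-target ghosts [7], since here one target is confused with its own past and future.

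This paper answers these questions. Let $M$ be the bound on the Mach number.

1. For $M<1$, any three non-collinear sensors determine every trajectory that avoids them. For $M>1$, no finite set of sensors recording only arrival times and directions does so (Theorem 2).
2. Let $0<M<1$, and suppose that the three sensors nearest to a point have distinct bearings, the nearest two subtending an angle $\alpha$. The position is known when the sound reaches the second sensor if $M<\cos(\alpha/2)$, and when it reaches the third otherwise. Neither time can be improved in the worst case (Theorem 3).
3. For $0<M<1$ and small bounded noise, an explicit geometric quantity gives the minimax error on an observable compact region within a factor of 18 (Theorem 4).
4. For $M<1$, a distributed algorithm with continuous-time communication tracks the target exactly from exact bearings after a finite time. Under the geometric condition in item 2, it works on a compact region at every lag above the limit found there (Theorem 5).

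The positive results rest on one global inequality (Theorem 1). It says that a false position escapes detection in at most two directions, however the target maneuvers. Its starting point is the uniqueness of retarded and advanced times, familiar from electrodynamics [8]. The algorithm combines the consensus mechanism of [1], [2] with probing in the manner of pattern search [9].

Sections II and III contain the preliminaries and the problem formulation. Section IV establishes the limits of tracking, and Section V presents the distributed algorithm. Section VI gives an example, and Section VII concludes.

## II. Preliminaries

The Euclidean norm is $\|\cdot\|$. We write $u\times v=u_1v_2-u_2v_1$ and $[a]_+=\max\{a,0\}$. The signum function acts componentwise. The sensors communicate over a connected undirected graph on $\{1,\dots,n\}$, in which $\mathcal N_i$ is the set of neighbors of node $i$.

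Discontinuous differential equations are understood in the sense of Filippov [10]. Their right-hand sides below are bounded and measurable, so solutions exist for all future times. Along a solution, $\operatorname{sgn}(z_i-z_j)$ stands for a number $s_{ij}=-s_{ji}\in[-1,1]$ that equals the sign when $z_i\ne z_j$. A vector selected by a minimization stands for a convex combination of the tied choices.

We use the following form of the consensus result in [1], [2].

**Lemma 1.** Suppose that the scalars $z_i$ satisfy
$$\dot z_i=-\beta\sum_{j\in\mathcal N_i}\operatorname{sgn}(z_i-z_j)+f_i,\qquad |f_i|\le\gamma,\qquad \beta>n\gamma .$$
Then all $z_i$ are equal from some finite time onward.

**Proof.** Let $\tilde z$ be the vector of deviations from the mean, and let $o=\max_i z_i-\min_i z_i$. Connectivity gives $\sum_{\text{edges}}|z_i-z_j|\ge o$, and $|\tilde z_i|\le o$ for every $i$. Hence
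$$\frac{d}{dt}\frac{\|\tilde z\|^2}{2}\le-(\beta-n\gamma)\,o\le-\frac{\beta-n\gamma}{\sqrt n}\|\tilde z\| .$$
Thus $\|\tilde z\|$ reaches zero in finite time and stays there. ∎

## III. Problem Formulation

The sensors have distinct positions $s_i\in\mathbb R^2$ and a common clock. Units are chosen so that the propagation speed is one. For a point $x$ that is not a sensor, put
$$r_i(x)=\|x-s_i\|,\qquad \varphi_i(x)=\frac{x-s_i}{r_i(x)} .$$
Let $\mathcal T_M$ be the set of trajectories $p:\mathbb R\to\mathbb R^2\setminus\{s_1,\dots,s_n\}$ that are Lipschitz with constant $M$.

An *event* is a pair $(\tau,x)$ of a time and a position. Sound emitted at this event reaches sensor $i$ at time $\tau+r_i(x)$. The *record* of the sensor is the set
$$\mathcal R_i(p)=\big\{\big(\tau+r_i(p(\tau)),\ \varphi_i(p(\tau))\big):\tau\in\mathbb R\big\}. \tag{1}$$
Emission times, ranges and intensities are not observed.

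If $M<1$, the map $\tau\mapsto\tau+r_i(p(\tau))$ is an increasing bijection of $\mathbb R$. The record is then the graph of a function $y_i^p(t)$. Sensor $i$ can test a hypothetical event through the *residual*
$$\delta_i^p(\tau,x)=\big\|y_i^p(\tau+r_i(x))-\varphi_i(x)\big\|, \tag{2}$$
which vanishes when $x=p(\tau)$. We need to know whether small residuals force $x$ to be close to $p(\tau)$.

For $M<1$, call a pair $\psi=(\psi_+,\psi_-)$ of unit vectors *admissible* if $\|\psi_++\psi_-\|\le 2M$. The admissible pairs form a compact set $\mathcal A_M$, on which $\psi_+\ne\psi_-$. For a unit vector $\varphi$, define
$$\omega(\varphi;\psi)=\frac{2d_+d_-}{d_+^2+d_-^2},\qquad d_\pm=\|\varphi-\psi_\pm\| . \tag{3}$$
This function is continuous, and it vanishes exactly when $\varphi\in\{\psi_+,\psi_-\}$. A set of sensors *resolves* $x$ if no admissible pair contains all of their bearings $\varphi_i(x)$.

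**Proposition 1.** A set of sensors resolves $x$ if and only if one of the following holds:

(i) it has at least three distinct bearings at $x$;

(ii) it has exactly two, and the angle $\alpha\in(0,\pi]$ between them satisfies $M<\cos(\alpha/2)$.

**Proof.** No pair contains three vectors, and a single vector $\varphi$ belongs to the admissible pair $(\varphi,-\varphi)$. The sum of two unit vectors at angle $\alpha$ has length $2\cos(\alpha/2)$. ∎

**Remark 1.** For $M=0$, this is the rank-two condition of [1].

## IV. Limits of Tracking from Delayed Bearings

### A. The Two Blind Directions

**Theorem 1.** Let $M<1$ and $p\in\mathcal T_M$. Let $(\tau,x)$ be an event such that $x$ is not a sensor and $D=\|p(\tau)-x\|>0$. There is a pair $\psi\in\mathcal A_M$, depending only on $p$ and the event, such that every sensor satisfies
$$D\,\omega(\varphi_i(x);\psi)\le 9R_i\,\delta_i^p(\tau,x). \tag{4}$$
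Here $\tau+a_i$ is the emission time of the sound that sensor $i$ receives at time $\tau+r_i(x)$, and
$$R_i=\max\{r_i(x),\ r_i(p(\tau+a_i))\}.$$
Moreover, if $\delta_i^p(\tau,x)=0$, then $a_i\neq0$ and $p(\tau+a_i)=x-a_i\varphi_i(x)$. In that case $\varphi_i(x)=\psi_+$ if $a_i>0$, and $\varphi_i(x)=\psi_-$ if $a_i<0$.

**Proof.** Put $\xi(a)=p(\tau+a)-x$ and $e=\xi(0)$. Since $M<1$, there are unique $b_+,b_->0$ with $\|\xi(b_+)\|=b_+$ and $\|\xi(-b_-)\|=b_-$. Define
$$\psi_+=-\frac{\xi(b_+)}{b_+},\qquad \psi_-=\frac{\xi(-b_-)}{b_-}.$$
The speed bound gives $\|b_+\psi_++b_-\psi_-\|\le M(b_++b_-)$. The chord from $\psi_+$ to $\psi_-$ therefore meets the disk of radius $M$ about the origin. Its midpoint is its closest point to the origin, so $\psi\in\mathcal A_M$.

Let $Q(a)=\|\xi(a)\|^2-a^2$. Expanding $\|\xi(a)-\xi(a')\|^2\le(a-a')^2$ gives
$$2\big(\xi(a)\cdot\xi(a')-aa'\big)\ge Q(a)+Q(a').$$
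Take $a'=b_+$, $a'=-b_-$ and $a'=0$ in turn. Whenever $Q(a)\ge0$, we obtain
$$-\psi_+\cdot\xi(a)\ge a,\qquad \psi_-\cdot\xi(a)\ge-a,\qquad 2\,\xi(a)\cdot e\ge D^2. \tag{5}$$
In particular, the choice $a=0$ gives
$$\psi_+\cdot e\le0\le\psi_-\cdot e. \tag{6}$$

Now fix a sensor and drop its index. Let $r,\varphi$ be the range and bearing of $x$, and let $r',\varphi'$ be those of $p(\tau+a)$, where $a=a_i$. Then $a=r-r'$ and $\delta=\|\varphi'-\varphi\|$. With $\eta=r'(\varphi'-\varphi)$, we have
$$\xi(a)=-a\varphi+\eta,\qquad \|\eta\|=r'\delta,\qquad \varphi\cdot\eta=-\tfrac12r'\delta^2,\qquad Q(a)=rr'\delta^2. \tag{7}$$
Thus (5) applies. Note also that $1-\varphi\cdot\psi_\pm=d_\pm^2/2$.

*Case $a\ge0$.* The first inequality in (5) gives
$$\tfrac12ad_+^2\le-\psi_+\cdot\eta=(\varphi-\psi_+)\cdot\eta-\varphi\cdot\eta\le d_+r'\delta+\tfrac12r'\delta^2 .$$
Multiplying by $2a$ and completing the square yields $(ad_+-r'\delta)^2\le rr'\delta^2$. Hence $ad_+\le2R\delta$. The last inequality in (5), together with (6), gives
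$$D^2\le2a(\psi_--\varphi)\cdot e+2\eta\cdot e,$$
so $D\le2ad_-+2R\delta$.

*Case $a<0$.* The second inequality in (5) gives
$$\tfrac12|a|d_-^2\le\psi_-\cdot\eta=(\psi_--\varphi)\cdot\eta+\varphi\cdot\eta\le d_-r'\delta .$$
Hence $|a|d_-\le2R\delta$. The last inequality in (5) and (6) give
$$D^2\le2|a|(\varphi-\psi_+)\cdot e+2\eta\cdot e,$$
so $D\le2|a|d_++2R\delta$.

In both cases, $d_+$ and $d_-$ can be named $d$ and $d'$ in such a way that
$$|a|d\le2R\delta,\qquad D\le2|a|d'+2R\delta. \tag{8}$$
Consequently $Dd\le R\delta(4d'+2d)$, and
$$D\omega\le R\delta\,\frac{8d'^2+4dd'}{d^2+d'^2}\le9R\delta,$$
because $4dd'\le4d^2+d'^2$. The assertions for $\delta=0$ follow from (7) and (8). ∎

**Remark 2.** Suppose that a sensor hearing $K$ unlabeled subsonic targets confirms an event whenever the residual of some target vanishes. Each target accounts for at most two distinct bearings at a false event. An event confirmed from $2K+1$ distinct bearings is therefore genuine.

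### B. Number of Sensors

**Theorem 2.**

(i) Let $M<1$, and let $s_1,s_2,s_3$ be non-collinear. Suppose that $p,q\in\mathcal T_M$ have the same records at these sensors up to time $T$. Then $q(\tau)=p(\tau)$ whenever $\tau+\max_{i\le3}r_i(p(\tau))\le T$.

(ii) Let $M>1$. For every finite set of sensors and every nonempty open set $U$, there are distinct $p,q\in\mathcal T_M$ with values in $U$ such that $\mathcal R_i(p)=\mathcal R_i(q)$ for all $i$.

**Proof.** (i) Call an event *disputed* if it lies on exactly one of the two trajectories and its sound reaches all three sensors by time $T$. We show that no such event exists.

At a disputed event $(\tau,x)$, the three residuals of the other trajectory vanish. Apply Theorem 1 to that trajectory. Call sensor $i$ *early* if $a_i<0$ and *late* if $a_i>0$. Sensors of the same kind have the same bearing at $x$. The three bearings cannot all agree, since the sensors are non-collinear. Hence two sensors $j,k$ are of one kind, and the remaining sensor $l$ is of the other. In particular, every disputed position lies on a line through two sensors.

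For an early sensor $i$, the event
$$\big(\tau-|a_i|,\ x+|a_i|\varphi_i(x)\big) \tag{9}$$
lies on the other trajectory. It cannot lie on the same trajectory as $(\tau,x)$, since joining the two events requires speed one. By the triangle inequality, it is heard at every sensor no later than $(\tau,x)$. It is therefore disputed.

Suppose that $l$ is early. The point $x$ lies on the line $s_js_k$ and is not a sensor. Hence the line $s_lx$ meets the three lines through pairs of sensors only at $s_l$ and $x$. The position in (9), with $i=l$, lies on none of those three lines, which is a contradiction. So every disputed event has two early sensors.

Now take $i=j$ in (9). Since $\varphi_j(x)=\varphi_k(x)$, this event reaches both $j$ and $k$ at the same times as $(\tau,x)$ does. At this new disputed event, $j$ and $k$ are therefore both late. This is again a contradiction.

(ii) Choose $x_0$ and $a_1>0$ so that the closed disk of radius $2a_1$ about $x_0$ lies in $U$ and contains no sensor. For $0<h<a_1$ and a unit vector $u$, consider the two arcs
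$$p^0(\tau)=x_0,\qquad p^1(\tau)=x_0+(h-|\tau|)u,\qquad |\tau|\le h.$$
For $0<a\le a_1$, the map
$$(\tau,x)\mapsto(\tau+a,\ x-a\varphi_i(x))$$
sends either arc to a *copy* with the same arrival times and bearings at sensor $i$. Its spatial Jacobian is symmetric, with eigenvalues $1$ and $1-a/r_i(x)\in(0,1)$. Each copy thus has speed at most one.

Choose $\lambda\in(0,1)$ with $(1+\lambda)/(1-\lambda)<M$. Make one copy of each arc for each sensor, using the $2n$ shifts $a_m=\lambda^{m-1}a_1$. Assign the shift $a_{2n+1}=0$ to the original arcs. Piece $m$ occupies the time interval $[a_m-h,a_m+h]$, and it begins and ends at one point at distance $a_m$ from $x_0$.

Pieces $m+1$ and $m$ are separated by a distance of at most $(1+\lambda)a_m$ and a time of at least $(1-\lambda)a_m-2h$. For small $h$, consecutive pieces can therefore be joined by straight motion at speed below $M$. Let the target rest before the first piece and after the last.

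Let $p$ use $p^0$ and let $q$ use $p^1$ during $[-h,h]$, with the rest of the motion identical. Whatever either arc contributes to a record is also contributed by one of the common copies. The records are equal. ∎

Non-collinearity is necessary in (i). Collinear sensors cannot distinguish stationary targets on their line beyond the last sensor.

Uniqueness from three directions also holds in a known inhomogeneous medium. Suppose that the travel time $d(x,x')$ is the distance of a smooth complete Finsler metric, which allows variable sound speed and a steady subsonic wind [11]. The record now consists of the arrival times and terminal tangents of minimizing rays. Call a trajectory subsonic if $d(p(\tau),p(\tau'))<\tau'-\tau$ for all $\tau<\tau'$.

**Proposition 2.** In this setting, let $p$ and $q$ be subsonic trajectories that avoid the sensors and have equal records. If minimizing rays from $p(\tau)$ to three sensors leave in distinct directions, then $q(\tau)=p(\tau)$.

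**Proof.** We use two standard facts [12]: minimizing curves are smooth geodesics, and a geodesic is determined by one point and its tangent there.

Each of the three rays has a counterpart, emitted by $q$ at a time $\tau_i$, with the same arrival time and terminal tangent. One of the two is thus a terminal piece of the other. If some $\tau_i=\tau$, we are done. Otherwise two of these times, say $\tau_1$ and $\tau_2$, lie on the same side of $\tau$.

For $i=1,2$, the travel time from the earlier of $p(\tau),q(\tau_i)$ to the later is $|\tau_i-\tau|$. The triangle inequality and the subsonic condition then force $\tau_1=\tau_2$. We obtain two minimizing rays that start at the earlier event and pass through the later event before reaching their sensors. Switching from one ray to the other at the later event gives another minimizing curve, so their tangents agree there. The rays then have the same direction at $p(\tau)$, a contradiction. ∎

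### C. Minimum Latency

We return to the homogeneous medium. Given a point $x$, number the sensors so that $r_1(x)\le r_2(x)\le\cdots$. Suppose that the first three bearings are distinct, and let $\alpha$ be the angle between the first two. Define
$$L^*(x)=\begin{cases}r_2(x),&M<\cos(\alpha/2),\\ r_3(x),&M\ge\cos(\alpha/2).\end{cases} \tag{10}$$

**Theorem 3.** Let $0<M<1$, and let $x$ be as above.

(i) If $p,q\in\mathcal T_M$ have the same records up to time $\tau+L^*(x)$ and $p(\tau)=x$, then $q(\tau)=x$.

(ii) For every $L<L^*(x)$ and every neighborhood $U$ of $x$, there are $p,q\in\mathcal T_M$ with values in $U$ such that $p(0)\ne q(0)$ and all records agree up to time $L$. If $M\ge\cos(\alpha/2)$, the records of sensors 1 and 2 can be made to agree for all time.

**Proof.** (i) By Proposition 1, the sensors within distance $L^*(x)$ resolve $x$. Their residuals $\delta_i^q(\tau,x)$ vanish, so Theorem 1 excludes $q(\tau)\ne x$.

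(ii) Suppose first that $M<\cos(\alpha/2)$. Take $p(\tau)=x$ and $q(\tau)=x+M[h-|\tau|]_+\varphi_1(x)$. Sensor 1 sees no difference, and the other sensors see none before time $r_2(x)-h$. A small $h$ proves the claim.

Suppose now that $M\ge\cos(\alpha/2)$. Arbitrarily close to $x$ there is a point $x_0$ off the line $s_1s_2$, with $r_1(x_0)\ne r_2(x_0)$, whose subtended angle satisfies $\cos(\alpha_0/2)<M$. For $\alpha=\pi$ this follows from continuity. For $\alpha<\pi$, a small move toward the baseline increases the angle, and a further perturbation separates the ranges.

Work near $x_0$. Put $\ell=\|s_1-s_2\|$, $S=r_1+r_2$ and $\Delta=r_1-r_2$. Let $\theta_1,\theta_2$ be the angles at $s_1,s_2$ of the triangle formed with the target. The number $\lambda_i=\log\tan^2(\theta_i/2)$ determines the bearing at sensor $i$. The half-angle formulas give
$$\lambda_1=F(S)-H(\Delta),\qquad \lambda_2=F(S)+H(\Delta),\qquad \tan^2\frac\alpha2=\frac{\ell^2-\Delta^2}{S^2-\ell^2},$$
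where
$$F(S)=\log\frac{S-\ell}{S+\ell},\qquad H(\Delta)=\log\frac{\ell+\Delta}{\ell-\Delta}.$$
In particular, $(\Delta,\lambda_2)$ are smooth local coordinates.

Let $\Delta_0=\Delta(x_0)$, $t_1=r_1(x_0)$ and $k=2H'(\Delta_0)$. For $(t,\Delta)$ near $(t_1,\Delta_0)$, let $E(t,\Delta)$ be the event that reaches sensor 1 at time $t$ and whose position has range difference $\Delta$ and
$$\lambda_2=\lambda_2(x_0)-k\big(t-\Delta-t_1+\Delta_0\big). \tag{11}$$
This event reaches sensor 2 at time $t-\Delta$. By (11), the reading of sensor 2 is a fixed function of its own reception time. The reading of sensor 1 is
$$\lambda_1=\text{const}-kt+\Psi(\Delta),\qquad \Psi(\Delta)=k\Delta-2H(\Delta). \tag{12}$$
We have $\Psi'(\Delta_0)=0$, and $\Psi''(\Delta_0)\ne0$ because $\Delta_0\ne0$. Hence there is a smooth local diffeomorphism $m$ with $m(0)=\Delta_0$ such that $\Psi\circ m$ is even.

Let $\rho$ be a smooth function supported in $(t_1-h,t_1+h)$ with $\rho(t_1)=1$. Consider the two curves of events
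$$t\mapsto E\big(t,\ m(\pm\mu\rho(t))\big),\qquad |t-t_1|\le h. \tag{13}$$
We first compute their speed for $\mu=0$ at $t=t_1$. There,
$$\frac{dS}{dt}=-\frac{k}{F'(S)}=-2\cot^2\frac{\alpha_0}2 .$$
Since $\Delta$ is constant and the emission time is $\tau=t-r_1$, it follows that
$$\frac{d\tau}{dt}=\frac1{\sin^2(\alpha_0/2)},\qquad \frac{dr_1}{d\tau}=\frac{dr_2}{d\tau}=-\cos^2\frac{\alpha_0}2 .$$
The velocity is thus $-(\varphi_1+\varphi_2)/2$, and the speed is $\cos(\alpha_0/2)<M$.

For small $h$, and then small $\mu>0$, both curves (13) are consequently motions with speed below $M$. They have common endpoints, and we extend them by rest. By (11) and (12), sensors 1 and 2 have identical records for the two motions. The motions differ, since the events heard by sensor 1 at time $t_1$ have different range differences.

Shift time so that the positions differ at $\tau=0$. The maneuver is arbitrarily brief and arbitrarily close to $x$. We can therefore arrange that no other sensor hears it by time $L<r_3(x)$. ∎

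### D. Accuracy Under Noise

Let $\Omega$ be a nonempty compact set that is the closure of its interior and contains no sensor. The target stays in $\Omega$. The measurements $\hat y_i(t)\in\mathbb R^2$ satisfy
$$\sup_t\|\hat y_i(t)-y_i^p(t)\|\le\varepsilon_i,\qquad \frac1n\sum_{i=1}^n\varepsilon_i^2\le\varepsilon^2 .$$
Let $e^*(\varepsilon)$ be the infimum, over all estimators with access to the complete measurements, of the worst position error over all times, all such noise and all $p\in\mathcal T_M$ in $\Omega$. Define
$$\sigma(x)^2=\min_{\psi\in\mathcal A_M}\frac1n\sum_{i=1}^n\frac{\omega(\varphi_i(x);\psi)^2}{r_i(x)^2},\qquad \sigma_*=\min_{x\in\Omega}\sigma(x). \tag{14}$$
The function $\sigma$ is continuous, and $\sigma_*>0$ exactly when the network resolves every point of $\Omega$. Let $\kappa$ be the largest ratio $r_i(x')/r_i(x)$ over all $i$ and all $x,x'\in\Omega$.

**Theorem 4.** Let $0<M<1$ and $\sigma_*>0$. Every $x\in\Omega$ with
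$$\frac1n\sum_{i=1}^n\big\|\hat y_i(\tau+r_i(x))-\varphi_i(x)\big\|^2\le\varepsilon^2 \tag{15}$$
satisfies $\|x-p(\tau)\|\le18\kappa\varepsilon/\sigma_*$. This includes every least-squares minimizer over $\Omega$. Moreover,
$$\frac1{\sigma_*}\le\liminf_{\varepsilon\downarrow0}\frac{e^*(\varepsilon)}{\varepsilon}\le\limsup_{\varepsilon\downarrow0}\frac{e^*(\varepsilon)}{\varepsilon}\le\frac{18}{\sigma_*}. \tag{16}$$

**Proof.** The true position satisfies (15). At any $x$ satisfying (15), the exact residuals (2) have root mean square at most $2\varepsilon$. Divide (4) by $r_i(x)$ and take root mean squares. Since $R_i\le\kappa r_i(x)$, this gives $D\sigma_*\le18\kappa\varepsilon$.

We also have $|a_i|\le\|\xi(a_i)\|\le D+M|a_i|$, so $R_i\le r_i(x)+D/(1-M)$. Thus $\kappa$ can be replaced by $1+O(\varepsilon)$, uniformly over $\Omega$. This proves the upper bound in (16).

For the lower bound, fix an interior point $x_0$ and a pair $\psi$ attaining $\sigma(x_0)$. Put $v=-(\psi_++\psi_-)/2$, and let $u$ be a unit vector along $\psi_+-\psi_-$. For small $h$ and $|\tau|\le h$, set
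$$p(\tau)=x_0+(1-h/M)\,v\tau,\qquad q(\tau)=p(\tau)+h(h-|\tau|)\,u,$$
and extend both by rest. These trajectories belong to $\mathcal T_M$, stay in $\Omega$, and are $h^2$ apart at time zero.

Fix a sensor and a reception time. Let $\tau$ and $\tau+a$ be the emission times for $p$ and $q$. The readings agree unless both times lie in $(-h,h)$. In that case put $\xi=q(\tau+a)-p(\tau)$. From $|a|\le\|\xi\|\le M|a|+h^2$ we get $a=O(h^2)$. With $\varphi=\varphi_i(x_0)$ and some $\mu\in[0,h^2]$,
$$\xi=av+\mu u+O(h^3),\qquad a=-\varphi\cdot\xi+O(h^3).$$
Eliminating $a$ gives
$$\varphi\times\xi=\mu\,\frac{(\varphi+v)\times u}{1+\varphi\cdot v}+O(h^3).$$
Here $|(\varphi+v)\times u|$ is the distance from $\varphi$ to the line through $\psi_+$ and $\psi_-$. For three points on the unit circle, this distance is $d_+d_-/2$. Also $1+\varphi\cdot v=(d_+^2+d_-^2)/4$. The two readings therefore differ by
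$$\frac{|\varphi\times\xi|}{r_i(x_0)}+O(h^3)\le h^2\,\frac{\omega(\varphi;\psi)}{r_i(x_0)}+O(h^3),$$
uniformly in the reception time.

The measurements $(y_i^p+y_i^q)/2$ are thus compatible with both trajectories at a noise level $\varepsilon=\tfrac12h^2\sigma(x_0)+O(h^3)$. Every estimator errs by at least $h^2/2$ on one of them. Let $h\to0$, and then take the infimum of $\sigma(x_0)$ over interior points. ∎

**Remark 3.** For $M=0$, $\sigma(x)^2$ is the least eigenvalue of the usual bearing information matrix $\frac1n\sum_i(I-\varphi_i\varphi_i^\top)/r_i^2$. If three bearings are pairwise at least $\vartheta$ apart in norm, one of them is at least $\vartheta/2$ from both $\psi_+$ and $\psi_-$, and it has $\omega\ge\vartheta/4$. If this holds throughout $\Omega$, the error bound stays finite as $M\uparrow1$.

## V. Proposed Distributed Algorithm

Each node will estimate $p(t-L)$ at time $t$, for a fixed lag $L$. Apart from $\Omega$ and common design constants, it uses only its own position, its last $L$ time units of measurements, and the current signals of its neighbors. As in [1], communication is continuous and instantaneous.

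**Assumption 1.** The trajectory belongs to $\mathcal T_M$ with $M<1$, and it stays in a known compact set $\Omega$ containing no sensor. Every $x\in\Omega$ is resolved by the sensors with $r_i(x)<L$.

**Assumption 2.** The measurements satisfy $\|\hat y_i(t)-y_i^p(t)\|\le\varepsilon$ and are Lipschitz in $t$ with a known constant.

For exact measurements, Assumption 2 holds with $\varepsilon=0$ and Lipschitz constant $M/((1-M)r_{\min})$, where $r_{\min}$ is the least distance from a sensor to $\Omega$.

### A. Local Costs

Define the weight $m_i(x)=r_i(x)[L-r_i(x)]_+$ and the cost
$$g_i(t,x)=m_i(x)\,\big\|\hat y_i(t-L+r_i(x))-\varphi_i(x)\big\|,$$
with $g_i=0$ where $m_i=0$. This cost is available at time $t$. It is globally Lipschitz in $(t,x)$, because $r_i(x)\varphi_i(x)=x-s_i$ and the weight has compact support. Put
$$c_1=\frac1{9R}\min_{x\in\Omega,\ \psi\in\mathcal A_M}\frac1n\sum_{i=1}^nm_i(x)\,\omega(\varphi_i(x);\psi),$$
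where $R$ is the largest distance from a sensor to a point of $\Omega$. Assumption 1 and compactness give $c_1>0$.

Let $\Lambda_0$ be a Lipschitz constant in $x$ for the noise-free average of the $g_i$, valid for all trajectories allowed by Assumption 1. Set
$$G_i(t,x)=g_i(t,x)+(c_1+\Lambda_0)\operatorname{dist}(x,\Omega),\qquad \bar G=\frac1n\sum_{i=1}^nG_i,$$
and put $c_2=c_1+2\Lambda_0$ and $\nu=\varepsilon L^2/4$.

**Lemma 2.** For all $x\in\mathbb R^2$, with $D=\|x-p(t-L)\|$,
$$c_1D-\nu\le\bar G(t,x)\le c_2D+\nu. \tag{17}$$

**Proof.** Since $m_i\le L^2/4$, noise changes $\bar G$ by at most $\nu$. It suffices to treat exact measurements. Then $\bar G$ is $c_2$-Lipschitz in $x$ and vanishes at $p(t-L)$, which gives the upper bound.

For $x\in\Omega$, the lower bound follows from (4). For any other $x$, let $x'$ be a nearest point of $\Omega$. Then
$$\bar G(t,x)\ge c_1\|x'-p(t-L)\|-\Lambda_0\|x-x'\|+(c_1+\Lambda_0)\|x-x'\|\ge c_1D. \qquad ∎$$

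The cost need not be convex. However, (17) says that its value measures the distance to the target up to fixed factors. It therefore tells the nodes at what scale to search.

### B. Distributed Tracking Algorithm

Let $\chi=c_2/c_1$. Choose vectors $u_1,\dots,u_K$ in the annulus $1/(2c_2)\le\|u\|\le2/c_1$ so that every $u$ in the annulus is within $\|u\|/(8\chi)$ of one of them. A polar grid with geometrically spaced radii achieves this with $K=O(\chi^2\log(2\chi))$.

**Algorithm 1.** Node $i$ starts from an arbitrary estimate $\hat p_i$ and from $w_{i0}=\dots=w_{iK}=0$. It forms
$$z_{i0}=w_{i0}+G_i(t,\hat p_i),\qquad z_{ik}=w_{ik}+G_i(t,\ \hat p_i+z_{i0}u_k)\quad(1\le k\le K).$$
It shares $\hat p_i,z_{i0},\dots,z_{iK}$ with its neighbors, lets $k_i$ be the first index $k\ge1$ minimizing $z_{ik}$, and integrates
$$
\begin{aligned}
\dot{\hat p}_i&=-\beta_0\sum_{j\in\mathcal N_i}\operatorname{sgn}(\hat p_i-\hat p_j)+\frac{2u_{k_i}}{\|u_{k_i}\|},\\
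\dot w_{i0}&=-\beta_1\sum_{j\in\mathcal N_i}\operatorname{sgn}(z_{i0}-z_{j0}),\\
\dot w_{ik}&=-\beta_2\sum_{j\in\mathcal N_i}\operatorname{sgn}(z_{ik}-z_{jk})\qquad(1\le k\le K).
\end{aligned}\tag{18}
$$

To select the gains, let $\Lambda$ satisfy $|G_i(t,x)-G_i(t',x')|\le\Lambda(|t-t'|+\|x-x'\|)$ for all $i$. Choose, in order,
$$
\begin{aligned}
&\beta_0>2n, && v_1=2+2n\beta_0,\\
&\beta_1>n\Lambda(1+v_1), && v_2=n\beta_1+\Lambda(1+v_1),\\
&\beta_2>n\Lambda(1+v_1+2v_2/c_1).
\end{aligned}\tag{19}
$$

### C. Convergence Result

**Theorem 5.** Under Assumptions 1 and 2, every Filippov solution of Algorithm 1 with gains (19) has a finite time $t^*$ after which all estimates agree and
$$\|\hat p_i(t)-p(t-L)\|\le\frac{2L^2}{c_1}\,\varepsilon .$$
In particular, exact measurements give $\hat p_i(t)=p(t-L)$ for all $i$ and all $t\ge t^*$.

**Proof.** By Lemma 1, applied to each coordinate, the $\hat p_i$ reach a common value $\hat p(t)$ in finite time. Their speeds never exceed $v_1$.

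The signals $G_i(t,\hat p_i(t))$ thus have rates at most $\Lambda(1+v_1)$. By Lemma 1, the $z_{i0}$ agree after a finite time, and their rates never exceed $v_2$. The probes $\hat p_i+z_{i0}u_k$ then have speeds at most $v_1+2v_2/c_1$. Lemma 1 therefore applies to each family $z_{ik}$ as well.

The sums $\sum_iw_{ik}$ remain zero. After a finite time, every node consequently holds
$$z_{i0}=\bar G(t,\hat p),\qquad z_{ik}=\bar G\big(t,\ \hat p+\bar G(t,\hat p)u_k\big).$$
Averaging the first equation in (18) cancels the consensus terms. Hence $\dot{\hat p}$ is a convex combination of the vectors $2u_k/\|u_k\|$ associated with the probes of least cost.

Write $p=p(t-L)$ and $D=\|\hat p-p\|$, and suppose that $D>8\nu/c_1$. By (17),
$$c_1D/2\le\bar G(t,\hat p)\le2c_2D.$$
The vector $(p-\hat p)/\bar G(t,\hat p)$ therefore lies in the annulus. Some probe is within $D/(8\chi)$ of $p$, and its cost is at most $c_1D/8+\nu\le c_1D/4$.

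By the lower bound in (17), every probe of least cost is within $3D/8<D/2$ of $p$. Its direction from $\hat p$ makes an angle of at most $30^\circ$ with $p-\hat p$. At almost every time with $D>8\nu/c_1$, we thus have
$$\dot D\le-\sqrt3+M\le-(\sqrt3-1).$$
So $D$ enters $[0,8\nu/c_1]$ in finite time and stays there. Finally, $8\nu/c_1=2L^2\varepsilon/c_1$. ∎

**Remark 4.** Let $0<M<1$, and suppose that the three nearest sensors have distinct bearings throughout $\Omega$. The resolution condition in Assumption 1 holds whenever $L>L^*(x)$ for all $x\in\Omega$. If instead $L<L^*(x)$ at an interior point, Theorem 3 shows that not even a centralized estimator can guarantee the exact value of $p(t-L)$ at any given time $t$.

**Remark 5.** Each node transmits $K+3$ scalar signals. This number depends on the network only through the condition number $\chi$. It can nevertheless be large when the region is large, the target may pass close to a sensor, $M$ is near one, or $L$ is near its limit.

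## VI. Numerical Results

We give a directly computed example rather than a simulation. Place sensors at $s_1=(10,0)$, $s_2=(0,10)$ and $s_3=(0,-10)$. Let
$$p(\tau)=(2+\tau/2,\ -2+\tau/2),$$
which has Mach number $1/\sqrt2$.

At time 10, sensor 1 hears the emission from $p(4)=(4,0)$, and sensor 2 hears the emission from $p(-4)=(0,-4)$. Both bearings pass through the origin. Both also arrive exactly when an emission from the origin at time zero would arrive. The two sensors thus confirm this event, although the target never comes closer to the origin than $2\sqrt2$. They subtend a right angle there, and the speed is exactly the threshold $\cos(\pi/4)$ of Proposition 1.

The blind directions of this event are $\psi_+=(-1,0)$ and $\psi_-=(0,-1)$, so sensor 3 must reject it. At time 10, it hears the emission from $\tau=30-\sqrt{836}\approx1.086$, and its residual is $\delta_3\approx0.288$. Here $D\omega=8/3$ and $R_3\delta_3\approx2.88$, in agreement with (4).

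## VII. Conclusion

Propagation delay does not make a motion model necessary for bearing-only tracking below Mach one. Three non-collinear sensors determine every trajectory that avoids them. Under the stated geometric conditions, the two blind directions also give the minimum latency, the small-noise minimax error up to a factor of 18, and a finite-time distributed tracker. Above Mach one, arrival times and directions are insufficient for every finite network.

We have not treated the case $M=1$, unknown propagation speed or unsynchronized clocks. It remains open whether intensity measurements restore uniqueness for supersonic targets, and whether the number of consensus signals can be made independent of $\chi$ at the same lag.
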